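# Approximation of Invariant Functionals Using Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional networks with $M$ weights approximate a general Hölder functional on the unit ball of $C^\beta([0,1]^s)$ only at a rate logarithmic in $M$. Symmetry is often proposed as a remedy, and we determine exactly how much it can achieve. For functionals of smoothness $r\le p$ on $L^p$ and $s\ge2$, the best rate that invariance under any group of measure-preserving transformations can give is $(\log M)^{-r}$ if $\beta<s$, $(\log M)^{-r}(\log\log M)^{-rs}$ if $\beta=s$, and $(\log M)^{-r\beta/s}$ if $\beta>s$. The last of these is the rate without any symmetry. The threshold is that of Sard's theorem, and the critical case rests on a new quantitative form of that theorem. For Hölder functionals, translation invariance together with stability to deformations gives no gain for any $\beta$. In contrast, symmetry can give algebraic rates as soon as $r>p$, and for $p=1$ we characterize the groups that do so.

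## 1 Introduction

Much of the success of deep learning is attributed to its use of symmetry. Convolutional networks exploit translations and small deformations of an image, and networks on sets exploit permutations. Geometric deep learning [1, 2] regards such priors as a principal means of overcoming the curse of dimensionality. In finite dimensions their effect has been quantified. A finite group acts like an increase in sample size, and a Lie group lowers the effective dimension [3, 4]. Rates of approximation by equivariant architectures are given in [5].

The curse is most severe when the input is a function. Mhaskar and Hahn's shallow networks [6] and the deep ReLU networks of Song, Fan, Chen and Zhou [7] approximate an $r$-Hölder functional on $L^p$, uniformly on the unit ball of $C^\beta$ in $s$ variables, at the rate
$$\left(\frac{\log M}{\log\log M}\right)^{-r\beta/s},$$
where $M$ counts the parameters. Logarithmic rates cannot be avoided [6], even for functionals of any finite Fréchet smoothness [8]. Convolutional encoders for sparse inputs improve the power of the logarithm [9]. The paper [7] closes by asking what can be achieved for functionals with structure, by networks such as convolutional ones.

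In this paper we answer that question when the structure is a symmetry of the domain. The finite dimensional theory does not suggest an answer, because both the input set and the group may be infinite dimensional. We find the exact order of the smallest error that any group can give for smoothness $r\le p$. It is always logarithmic. When $\beta>s$, even functionals that see only the histogram of their input are as hard to approximate as arbitrary ones. Thus neither symmetry nor smoothness removes the curse alone. We show that together they can, precisely when $r>p$.

The main task is to measure how many different distributions smooth functions can have. Our lower bound encodes positions into values, in the spirit of Whitney's counterexample to Sard's theorem [10]. The matching upper bound at $\beta=s$ needs more than the known forms of Sard's theorem. At this smoothness the critical values have measure zero [11], but Yomdin's bound [12] on their $\delta$-covering number has the trivial order $1/\delta$. We gain the sharp factor $\log^{-s}(1/\delta)$ by discarding a small set of points.

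Section 2 defines the networks and the symmetries, and Section 3 states the results. Section 4 establishes three propositions and derives the theorems. Section 5 lists what remains open, and the Appendix collects standard lemmas.

## 2 Definition of functional networks and symmetries

We work on $\Omega=[0,1]^s$, which differs from the cube in [7] by an affine change of variables. Throughout, $1\le p<\infty$, $q$ is the conjugate exponent, and $|A|$ is the Lebesgue measure of a set $A$. Let $\sigma(u)=\max\{u,0\}$, and let $\sigma_{\mathbf b}(\mathbf x)=\sigma(\mathbf x+\mathbf b)$ act componentwise.

**Definition 1 (Functional net [7]).** A parametric functional net on $L^p(\Omega)$ is a functional
$$\Theta(f)=\mathbf a'\sigma_{\mathbf b_J}W_J\cdots\sigma_{\mathbf b_1}W_1\nu,\qquad \nu=\Big(\int_\Omega fv_1,\dots,\int_\Omega fv_{d_0}\Big)',$$
with $v_i\in L^q(\Omega)$. Its size $M(\Theta)$ is the number of nonzero entries of $\mathbf a$, the $W_j$ and the $\mathbf b_j$.

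The depth, the weights and the functions $v_i$ are unrestricted and may depend on the target in any way.

**Definition 2 (Invariance).** Let $G_*$ be the group of all measure-preserving bijections of $\Omega$, modulo null sets. For a subgroup $G$, a functional $F$ is $G$-invariant if $F(f\circ\tau)=F(f)$ for all $f\in L^p(\Omega)$ and $\tau\in G$.

**Remark 1.** Examples include periodic translations, symmetries of the cube and permutations of patches. Approximation by simple functions shows that a continuous $F$ is $G_*$-invariant exactly when $F(f)$ depends only on the distribution $\mu_f$ of $f$. For $s\ge2$ the volume-preserving diffeomorphisms are dense in $G_*$ [13], so they have the same continuous invariant functionals.

Convolutional networks are associated with an approximate symmetry. To describe it, extend functions on $\Omega$ periodically.

**Definition 3 (Deformation stability).** Let $0<r\le1$. A functional $F$ is deformation stable if
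$$|F(f\circ(\mathrm{id}+v))-F(f)|\le\big(\mathrm{Lip}(v)\,\|f\|_p\big)^r$$
for all $f\in L^p(\Omega)$ and all periodic $v:\mathbb R^s\to\mathbb R^s$ with $\mathrm{Lip}(v)\le1/2$.

This is a strong form of Mallat's condition [2]. Constant $v$ gives translation invariance.

## 3 Main results on rates of approximation

### 3.1 Assumptions on input function and target functional

The input set $K$ is the unit ball of $C^\beta(\Omega)$, $\beta>0$. As in [7], an integer $\beta$ means that the derivatives of order $\beta-1$ are Lipschitz.

For $r=k+\lambda$ with $k\in\mathbb N_0$ and $0<\lambda\le1$, and a $k$ times Fréchet differentiable $F:L^p(\Omega)\to\mathbb R$, put
$$\|F\|_{C^r}=\max\Big\{\max_{0\le j\le k}\sup_f\|D^jF(f)\|,\ \sup_{f\ne g}\frac{\|D^kF(f)-D^kF(g)\|}{\|f-g\|_p^\lambda}\Big\}.$$
For $r\le1$ this is the Hölder condition of [7]. Note that $\|F\|_{C^{r'}}\le2\|F\|_{C^r}$ for $r'\le r$. For a class $\mathcal F$ of functionals let
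$$E_M(\mathcal F)=\sup_{F\in\mathcal F}\ \inf_{M(\Theta)\le M}\ \sup_{f\in K}|F(f)-\Theta(f)|.$$
We write $E_M(G)$ when $\mathcal F$ consists of all $G$-invariant $F$ with $\|F\|_{C^r}\le1$.

We assume $M\ge16$. Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $s,\beta,p,r$.

### 3.2 Smoothness at most $p$

For $n\ge2$ define
$$\rho(n)=\begin{cases}n^{-1},&\beta<s\ \text{ or }\ \beta=s=1,\\ n^{-1}(\log n)^{-s},&\beta=s\ge2,\\ n^{-\beta/s},&\beta>s.\end{cases}$$

**Theorem 1.** *Let $0<r\le p$. Then*
$$E_M(G_*)\asymp\rho(\log M)^r,$$
*and every subgroup $G$ of $G_*$ satisfies*
$$c\,\rho(\log M)^r\le E_M(G)\le C(\log M)^{-r\beta/s}.\tag{1}$$

**Remark 2.** For $\beta>s$ the two sides of (1) agree, so no group improves the error by more than a constant factor independent of the group. For $\beta<s$, symmetry can remove the dependence of the exponent on $s$. Accuracy $\epsilon$ still requires $\exp(c\epsilon^{-1/r})$ weights.

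The right side of (1) is the rate of [6, 7] without the $\log\log M$ factor. It follows from a simple covering argument and serves as the benchmark. The convolutional prior does not improve on it even when $\beta\le s$.

**Theorem 2.** *Let $0<r\le1$, and let $\mathcal S$ be the class of deformation stable functionals with $\|F\|_{C^r}\le1$. Then $E_M(\mathcal S)\asymp(\log M)^{-r\beta/s}$ for every $\beta>0$.*

### 3.3 Smoothness greater than $p$

**Theorem 3.** *Let $r>p$. Put $k=\lfloor p\rfloor$, $r'=\min\{r,k+1\}$ and $\zeta=(r'-p)/(r'-1)$. Every $G_*$-invariant $F$ with $\|F\|_{C^r}\le1$ satisfies*
$$|F(f)-F(g)|\le C\max_{1\le j\le k}\Big|\int f^j-\int g^j\Big|^{\zeta},\qquad\|f\|_p,\|g\|_p\le1.\tag{2}$$
*Consequently $E_M(G_*)\le CM^{-\gamma}$ with $\gamma=\zeta/\max\{k,\,1+s/\min(\beta,1)\}$.*

By Theorems 1 and 3, some group gives an algebraic rate if and only if $r>p$.

**Remark 3.** Nemirovskii and Semenov [14] showed that invariant polynomials on $L^p$ are polynomials in the first $\lfloor p\rfloor$ moments. The scarcity of smooth invariant functionals on $L^2$ has also been observed in mean field game theory [15]. We claim no priority for the qualitative fact that $F$ depends only on moments. The rate requires the quantitative form (2).

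For $p=1$ we can say which groups suffice. Let $\mathcal H_G$ be the closed span of all finite dimensional $G$-invariant subspaces of $L^2(\Omega)$. It consists of the constants exactly when $G$ is weakly mixing.

**Theorem 4.** *Let $p=1$ and let $G$ be any subgroup of $G_*$. Then $E_M(G)=O(M^{-\gamma})$ for some $\gamma>0$ if and only if $r>1$ and $\dim\mathcal H_G<\infty$.*

For smooth functionals on $L^1$, invariance under a single mixing map therefore removes the curse, whereas invariance under all translations does not.

## 4 Distributions of smooth functions and deep ReLU networks

We say that a class *shatters* $f_1,\dots,f_S$ *with margin* $\epsilon$ if, for each $\xi\in\{\pm1\}^S$, it contains an $F$ with $F(f_i)=\epsilon\xi_i$ for all $i$. A *code* in $\{\pm1\}^N$ is a set of at least $e^{N/8}$ vectors, any two of which differ in at least $N/4$ places. Codes exist by the Gilbert–Varshamov bound.

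### 4.1 Encoding positions into values

**Lemma 1.** *Let $n=2^{sL}$ with $L\in\mathbb N$. There are disjoint congruent cubes $Q_0,\dots,Q_{n-1}\subset\Omega$ of total measure at least $15/16$, and a function $U$, such that $U=i$ on $Q_i$ and $\|U\|_{C^\beta}\le C/\rho(n)$.*

*Proof.* We fill all gaps below with rescaled copies of a fixed smooth step that is constant near its endpoints. If $s=1$, take $n$ equal intervals separated by equal gaps of total length $1/16$. Then $\|U\|_{C^\beta}\le Cn^{\max(1,\beta)}$, as required.

Let $s\ge2$, and put
$$Z=\sum_{j=1}^L2^{(1-s/\beta)j},\qquad g_j=\frac{2^{-sj/\beta}}{8sZ}.$$
Start from $[0,1]$. At step $j=1,\dots,L$, remove a gap of length $g_j$ from the middle of each of the $2^{j-1}$ current intervals. The total length removed is $1/(16s)$. On the final interval with binary address $(b_1,\dots,b_L)$, set $u=\sum_jb_j2^{-sj}$, and then fill the gaps.

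Across a gap of step $j$, the function $u$ changes by at most $2^{-sj}$. We claim that
$$\|u\|_{C^\beta}\le C\max_j2^{-sj}g_j^{-\beta}\le CZ^\beta.$$
For $\beta>1$ this holds because the derivatives are supported in disjoint gaps. For $\beta\le1$ it holds within each gap, so it suffices to consider two points of different final intervals. If their addresses first differ at digit $j$, they are at least $g_j$ apart and their values differ by at most $2^{1-sj}$. This proves the claim.

Now define
$$U(x)=n\sum_{l=1}^s2^{l-1}u(x_l).$$
On a product of final intervals, $U/n$ is the number with base $2^s$ digits $\sum_l2^{l-1}b_{l,j}$, $j=1,\dots,L$. Hence $U$ takes each of the values $0,\dots,n-1$ on exactly one of these cubes. Their total measure is $(1-1/(16s))^s\ge15/16$.

Finally, $Z^\beta$ has order $1$, $L^s$ or $2^{(\beta-s)L}$ according as $\beta<s$, $\beta=s$ or $\beta>s$. In each case $nZ^\beta\asymp1/\rho(n)$. ∎

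We next need smooth invariant functionals that detect a value. Fix a smooth $\theta_0:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $\theta_0(0)=1$, and set $\theta=\theta_0^{\lceil p\rceil}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/8]$ and to $1$ on $[1/2,\infty)$. Put
$$T_a(g)=\chi\Big(n\int_\Omega\theta(g(x)-a)\,dx\Big).$$

**Lemma 2.** *Let $\mathcal A$ be a set of $n$ real numbers at mutual distances at least $4$. For any choice of signs, $\big\|n^{-1}\sum_{a\in\mathcal A}\pm T_a\big\|_{C^p}\le C$.*

*Proof.* Write $p=k+\lambda$ with $0<\lambda\le1$. First let $\nu$ be any finite measure, and consider $Y(g)=\int\theta(g)\,d\nu$ on $L^p(\nu)$. Since $\theta^{(k)}$ is $\lambda$-Hölder, Taylor's formula and Hölder's inequality give
$$D^jY(g)[h_1,\dots,h_j]=\int\theta^{(j)}(g)h_1\cdots h_j\,d\nu\quad(j\le k),$$
$$\|D^kY(f)-D^kY(g)\|\le C\|f-g\|^\lambda.$$
Moreover $|\theta^{(j)}|\le C\theta_0^{\lceil p\rceil-j}\le C\theta^{1-j/p}$, so $\|D^jY(g)\|\le CY(g)^{1-j/p}$. Also $Y^{1/p}$ is $C$-Lipschitz, because $\theta^{1/p}$ is.

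It follows that $Y$ has $C^p$ norm at most $C$ on every ball of radius one that meets $\{Y\le1\}$. On every other such ball, $\chi\circ Y=1$. By the chain rule,
$$\|\chi\circ Y\|_{C^p}\le C,\qquad\text{with $C$ independent of }\nu.\tag{3}$$

Now fix $f,g\in L^p(\Omega)$, and set
$$\Omega_a=\{|f-a|\le1\}\cup\{|g-a|\le1\},\qquad\|h\|_{(a)}^p=n\int_{\Omega_a}|h|^p.$$
The values and derivatives of $T_a$ at $f$ and $g$ are unchanged if the integral defining $T_a$ is restricted to $\Omega_a$. Applying (3) with $d\nu=n1_{\Omega_a}dx$ gives
$$|D^jT_a(f)[h^j]|\le C\|h\|_{(a)}^j,\qquad|(D^kT_a(f)-D^kT_a(g))[h^k]|\le C\|f-g\|_{(a)}^\lambda\|h\|_{(a)}^k.$$
Each point lies in at most two of the sets $\Omega_a$, so $n^{-1}\sum_a\|h\|_{(a)}^p\le2\|h\|_p^p$ for every $h$. Averaging over $a$, applying Hölder's inequality and polarizing proves the lemma. ∎

**Proposition 1.** *Let $r\le p$ and $n=2^{sL}$. The $G_*$-invariant functionals with $\|F\|_{C^r}\le1$ shatter, with margin $c\rho(n)^r$, at least $e^{n/16}$ functions of $K$ that lie in an affine space of dimension at most $n$.*

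*Proof.* Take $U$ and $Q_i$ from Lemma 1, and let $B=\Omega\setminus\bigcup_iQ_i$. The sets $B\cap\{|U-i|<1/2\}$ are disjoint and have total measure at most $1/16$. Choose a set $I$ of $n/2$ indices for which this measure is at most $1/(8n)$.

Fix $\varphi\in C_c^\infty((0,1)^s)$ with $0\le\varphi\le1$ and $|\{\varphi=1\}|\ge3/4$. Let $\varphi_i$ be its rescaled copy on $Q_i$. For $\omega$ in a code in $\{\pm1\}^I$, define
$$g_\omega=8U+2\sum_{i\in I}\omega_i\varphi_i,\qquad S_\omega=\frac2n\sum_{i\in I}\omega_i\,(T_{8i+2}-T_{8i-2}).$$
We have $\|g_\omega\|_{C^\beta}\le C/\rho(n)+Cn^{\beta/s}\le C/\rho(n)$. Hence $\eta g_\omega\in K$ for $\eta=c\rho(n)\le1$.

The function $g_\omega$ equals $8i+2\omega_i$ on a set of measure at least $1/(2n)$. It comes within distance $1$ of $8i-2\omega_i$ only on $B\cap\{|U-i|<1/2\}$. Therefore
$$T_{8i+2\omega_i}(g_\omega)=1,\qquad T_{8i-2\omega_i}(g_\omega)=0,\qquad S_\omega(g_\omega)=1.$$
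For distinct codewords, at least a quarter of the terms cancel in $S_\omega+S_{\omega'}$. Thus $S_\omega+S_{\omega'}\le3/2$ on all of $L^p$, and the closed sets $\{S_\omega\ge7/8\}$ are disjoint.

Take a smooth $\psi$ that vanishes on $(-\infty,7/8]$ and has $\psi(1)=1$. For signs $\xi_\omega$, put
$$F_\xi(f)=c\,\eta^r\sum_\omega\xi_\omega\,\psi\big(S_\omega(f/\eta)\big).$$
This functional depends only on $\mu_f$. By Lemma 2 and $r\le p$, we have $\|\psi\circ S_\omega\|_{C^r}\le C$. The factor $\eta^r$ compensates for the dilation. Since the supports are disjoint, $\|F_\xi\|_{C^r}\le1$ for small $c$. Finally, $F_\xi(\eta g_\omega)=c\eta^r\xi_\omega$. ∎

### 4.2 Covering the set of distributions

In the next two lemmas, $\beta=s\ge2$ and $f\in K$. We use a stopping construction of Calderón–Zygmund type, as in [16]. Put
$$d(x)=\max_{1\le|\alpha|\le s-1}|D^\alpha f(x)|^{1/(s-|\alpha|)}.$$
Taylor's formula gives
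$$|\nabla f(y)|\le C\big(d(x)+|x-y|\big)^{s-1}.\tag{4}$$

Call a dyadic cube $Q$ of side $\ell(Q)$ *flat* if $d\le\ell(Q)$ at some point of $Q$. The cube $\Omega$ is flat, and so is the parent of a flat cube. Call the maximal non-flat dyadic cubes *holes*. By (4),
$$|\nabla f|\le C\ell(Q)^{s-1}\quad\text{on every flat cube or hole }Q,\tag{5}$$
and $\nabla f=0$ outside the holes. Cubes of generation $j$ have side $2^{-j}$.

**Lemma 3.** *Let $T\ge192s$ be an integer and $Q_0$ a dyadic cube of generation $j_0$. Its subcubes of generation $j_0+2T$ can be divided into three families:*

- *non-flat cubes;*
- *captured cubes, which $f$ maps into a finite union of intervals of total length at most $CT^{-s}|Q_0|$;*
- *remaining cubes, of total measure at most $|Q_0|/2$.*

*Proof.* Let $a$ be the largest integer with $2^a\le T/(96s)$, so that $1\le a\le T$. For a flat cube $Q$ and $i\ge1$, let $\pi_i(Q)$ be the fraction of $Q$ covered by holes of side $2^{-i}\ell(Q)$. Set
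$$\Lambda(Q)=\sum_{i\ge1}2^{-|i-a|}\pi_i(Q).$$

*Step 1. We choose a generation.* In the sum of $\Lambda(Q)|Q|$ over all flat $Q\subset Q_0$, the measure of each hole is counted with total weight at most $3$. So this sum is at most $3|Q_0|$, and some generation $j\in[j_0,j_0+T)$ contributes at most $3|Q_0|/T$.

Call a flat cube of generation $j$ *good* if $\Lambda(Q)\le2^{-a}/(8s)$. The flat cubes of that generation which are not good have total measure at most $24s2^a|Q_0|/T\le|Q_0|/4$.

*Step 2. We show that $f$ is nearly constant on most of a good cube.* Let $Q$ be good, with side $\ell$. Call a hole in $Q$ *large* if its side is at least $2^{-a}\ell$. Choose $x,y\in Q$ independently and uniformly, and join them by changing one coordinate at a time. Each of the $s$ segments lies on a uniformly distributed axis-parallel chord of $Q$.

There are $2^{is}\pi_i(Q)$ holes of side $2^{-i}\ell$, and a random chord meets each with probability $2^{-i(s-1)}$. So the path meets a large hole with probability at most
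$$s\sum_{i\le a}2^i\pi_i(Q)\le s2^a\Lambda(Q)\le\frac18.$$
By (5) and $s\ge2$, the expected integral of $|\nabla f|$ over the part of the path outside the large holes is at most
$$C\ell\sum_{i>a}\pi_i(Q)(2^{-i}\ell)^{s-1}\le C\ell^s2^{-a(s-1)}\Lambda(Q)\le C(2^{-a}\ell)^s.$$
By Markov's inequality, with probability at least $3/4$ the point $y$ lies in no large hole and $|f(y)-f(x)|\le C(2^{-a}\ell)^s$. Fix an $x$ for which such points $y$ fill at least $3/4$ of $Q$.

*Step 3. We capture cubes.* Each such $y$ lies in a flat subcube of side $2^{-a}\ell$. By (5), $f$ oscillates by at most $C(2^{-a}\ell)^s$ on that subcube. Capture all these subcubes. They fill at least $3/4$ of $Q$, and $f$ maps them into one interval of length $C2^{-as}\ell^s\le CT^{-s}|Q|$.

Do this in every good cube, and put the non-flat cubes of generation $j$ in the first family. What remains has measure at most $|Q_0|/4+|Q_0|/4$. Since $j+a\le j_0+2T$, all three parts can be subdivided to generation $j_0+2T$. ∎

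Iterating gives the quantitative Sard theorem that we need.

**Lemma 4.** *For every integer $L\ge C$ there is a union $A$ of at most $2^{sL}$ intervals, of total length at most $CL^{-s}$, such that*
$$\big|\{x\in\Omega:\ |\nabla f(x)|\le2^{-2sL},\ f(x)\notin A\}\big|\le C2^{-L^{1/3}}.$$

*Proof.* Start from $\Omega$. In round $i=1,\dots,\lfloor L^{1/3}\rfloor$, apply Lemma 3 with $T_i=\lfloor L/(4i^2)\rfloor$ to every cube remaining from the previous round. Since $\sum_i2T_i\le L$, all cubes that occur have generation at most $L$.

Let $A$ be the image under $f$ of all captured cubes. It is a union of at most $2^{sL}$ disjoint intervals, and
$$|A|\le C\sum_iT_i^{-s}2^{1-i}\le CL^{-s}.$$
The cubes remaining at the end have measure at most $2^{1-L^{1/3}}$. On the non-flat cubes we have $d>h:=2^{-L}$. It therefore suffices to prove
$$|\{d>h,\ |\nabla f|\le h^{2s}\}|\le Ch^{1/s}.\tag{6}$$

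Let $R$ be a dyadic cube of side $w=h^2$ containing a point $x_0$ with $d(x_0)>h$. Then $|D^\alpha f(x_0)|>h^{s-|\alpha|}$ for some $1\le|\alpha|\le s-1$. Choose $l$ with $\alpha_l\ge1$, and let $P$ be the Taylor polynomial of $\partial_lf$ at $x_0$ of degree $s-2$. Equivalence of norms on polynomials and Taylor's formula give
$$\sup_R|P|\ge ch^{s-|\alpha|}w^{|\alpha|-1}\ge chw^{s-2},\qquad\sup_R|\partial_lf-P|\le Cw^{s-1}.$$
Hence $|P|\le Ch\sup_R|P|$ on $E=R\cap\{|\nabla f|\le h^{2s}\}$.

The Remez inequality [17] states that $\sup_R|P|\le(4s|R|/|E|)^s\sup_E|P|$ for polynomials of degree at most $s$. So $|E|\le Ch^{1/s}|R|$. Summing over $R$ proves (6). ∎

We return to general $\beta$. Let $\mathcal W_p$ be the Wasserstein distance on the line, which equals the $L^p$ distance between quantile functions. Let $N(\delta)$ be the $\delta$-covering number of $K$ in $L^p$, and $N_*(\delta)$ that of $\{\mu_f:f\in K\}$ in $\mathcal W_p$. We use two classical bounds:

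- $\log N(\delta)\le C\delta^{-s/\beta}$ [18].
- The probability measures on an interval of length $b$ have a $\delta$-net in $\mathcal W_p$ with at most $e^{Cb/\delta}$ elements. This is the entropy bound for monotone functions [19, Theorem 2.7.5].

**Proposition 2.** *For $0<\delta\le1/2$ we have $\log N_*(\delta)\le C\min\{\delta^{-1},\delta^{-s/\beta}\}$. If $\beta=s\ge2$, then*
$$\log N_*(\delta)\le\frac{C}{\delta\,\log^s(1/\delta)}.$$

*Proof.* The first assertion follows from the two classical bounds and $\mathcal W_p(\mu_f,\mu_g)\le\|f-g\|_p$. For the second we may take $\delta$ small. Put $L=\lfloor\log_2(1/\delta)/(8s)\rfloor$ and $\epsilon_0=2^{-2sL}\ge\delta^{1/4}$.

Divide $\Omega$ into congruent cubes of side $w\asymp\sqrt\delta$. Call a cube *steep* if $|\nabla f|\ge\epsilon_0/2$ at its center. Since $\nabla f$ is Lipschitz, $|\nabla f|\le\epsilon_0$ throughout the other cubes.

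*Step 1. The steep cubes.* On each steep cube, replace $f$ by its affine Taylor polynomial at the center. This changes $f$ by at most $C\delta$. The normalized distribution of the affine function is a convolution of uniform distributions, one of which has width at least $c\epsilon_0w$. Its density thus has total variation at most $C/(\epsilon_0w)\le C\delta^{-3/4}$. The same bound holds for the density contributed by all steep cubes together.

Average this density over a fixed partition of $[-2,2]$ into bins of length $b\asymp\delta^{1-1/(4p+4)}$. This moves mass at most $Cb\delta^{-3/4}$ over distances at most $b$. The cost in $\mathcal W_p^p$ is at most $Cb^{p+1}\delta^{-3/4}\le C\delta^p$.

*Step 2. The other cubes.* Apply Lemma 4, and enlarge its intervals to have endpoints in $\delta\mathbb Z$. Since $2^{sL}\le\delta^{-1/8}$, their total length is still at most $CL^{-s}$.

Thus $\mu_f$ is within $C\delta$ of a mixture $\sum_jm_j\nu_j$ of at most $t=\lceil C/b\rceil$ probability measures on $[-2,2]$, of three kinds:

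1. uniform measures on the bins;
2. measures on intervals $I_j$, where $\sum_j|I_j|\le CL^{-s}$;
3. one further measure, with weight at most $C2^{-L^{1/3}}\le CL^{-sp}$.

*Step 3. Counting.* Replace each measure of the second kind by an element of a $\delta$-net for its interval. Replace the measure of the third kind by an element of a $\delta L^s$-net. Since
$$\mathcal W_p^p\Big(\sum_jm_j\nu_j,\sum_jm_j\nu_j'\Big)\le\sum_jm_j\mathcal W_p^p(\nu_j,\nu_j'),$$
the mixture moves by at most $C\delta$. For given intervals there are at most $\exp(CL^{-s}/\delta)$ choices.

Finally, round all weights but one down to multiples of $\delta^p/t$, giving the excess to the last. This costs another $C\delta$. The intervals and rounded weights admit at most $\exp(Ct\log(1/\delta))$ choices, and $t\log(1/\delta)\le CL^{-s}/\delta$. Rescaling $\delta$ by a constant completes the proof. ∎

### 4.3 Constructing neural networks for approximation

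**Proposition 3.** *Let $r\le p$, $\|F\|_{C^r}\le1$ and $0<\delta\le1/2$. There is a functional net with*
$$\sup_{f\in K}|F(f)-\Theta(f)|\le C\delta^r,\qquad M(\Theta)\le C\big(N(\delta)/\delta\big)^C.$$
*If $F$ is $G_*$-invariant, $N(\delta)$ can be replaced by $N_*(\delta)$.*

*Proof.* Divide $\Omega$ into $t\le C\delta^{-C}$ congruent cubes, so small that every $f\in K$ is uniformly within $\delta^{\max(r,1)}$ of its averages on these cubes. The functional layer computes the vector $y(f)\in[-1,1]^t$ of averages. In the invariant case, the network also sorts this vector.

Identify vectors with step functions. In both cases $|F(f)-F(y(f))|\le\delta^r$. The $L^p$ distance between sorted vectors is the $\mathcal W_p$ distance between their distributions. Hence $y(K)$ contains a $4\delta$-net $y_1,\dots,y_N$, with $N\le N(\delta)$ or $N\le N_*(\delta)$ respectively.

Write $r=k+\lambda$, and let $P_j$ be the Taylor polynomial of $F$ at $y_j$ of degree $k$. Then $|F(y)-P_j(y)|\le\|y-y_j\|_p^r$. As in McShane's extension formula, this gives
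$$F(y)\le\min_{j\le N}\big\{P_j(y)+\|y-y_j\|_p^r\big\}\le F(y)+2(4\delta)^r,\qquad y\in y(K).$$

Each $P_j$ is a sum of at most $Ct^k$ monomials of degree at most $k$ in the entries of $y-y_j$, with bounded coefficients. The norm term is built from $|u|^p$, an average, and $|u|^{r/p}$. By Lemma 5 in the Appendix, each expression in braces can be approximated within $\delta^r$ using $C\delta^{-C}$ weights. The minimum and the sorting are computed exactly at polynomial cost. ∎

### 4.4 Proof of main results

**Proof of Theorem 1.** Let $n$ be the least power of $2^s$ exceeding $C_1\log M$, with $C_1$ large. Proposition 1 and Lemma 6 give $E_M(G_*)\ge c\rho(n)^r\ge c\rho(\log M)^r$. A $G_*$-invariant functional is $G$-invariant, so $E_M(G)\ge E_M(G_*)$.

For the upper bounds, apply Proposition 3 with $\delta=C_2(\log M)^{-\beta/s}$ in general, and with $\delta=C_2\rho(\log M)$ for $G_*$. By the classical bound on $N(\delta)$ and Proposition 2, the resulting net has at most $M$ weights when $C_2$ and $M$ are large. For the remaining bounded range of $M$, the zero network suffices. ∎

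**Proof of Theorem 2.** The upper bound is (1) for the trivial group.

For the lower bound, let $\mathcal D$ be the group of bi-Lipschitz maps $\tau=\mathrm{id}+v$ with $v$ periodic. The quantity $|\tau|=\log(1+\mathrm{Lip}(v))$ is subadditive under composition. If $\mathrm{Lip}(v)\le1/2$, then $\mathrm{Lip}(\tau^{-1}-\mathrm{id})\le2\,\mathrm{Lip}(v)$, and composition with $\tau$ changes $L^p$ norms by a factor between $2^{-s}$ and $2^s$.

Divide $\Omega$ into $n=m^s$ congruent cubes, carrying copies $\varphi_i$ of the bump $\varphi$ from Proposition 1. For $\omega$ in a code in $\{\pm1\}^n$, put $g_\omega=\sum_i\omega_i\varphi_i$. Then
$$\|g_\omega\|_p\ge\tfrac34,\qquad\|g_\omega-g_{\omega'}\|_p\ge\tfrac38\quad(\omega\ne\omega'),\qquad\mathrm{Lip}(g_\omega)\le Cm.$$
For a small constant $\kappa\le1/20$, define
$$B_\omega(g)=\sup_{\tau\in\mathcal D}\ \sigma\big(\kappa-\|g\circ\tau-g_\omega\|_p-|\tau|\big).$$
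Only maps with $\mathrm{Lip}(v)\le2\kappa$ contribute. Hence $B_\omega$ is $2^s$-Lipschitz, takes values in $[0,\kappa]$, equals $\kappa$ at $g_\omega$, and vanishes when $\|g\|_p<2^{-s-1}$. Subadditivity gives
$$|B_\omega(g\circ(\mathrm{id}+v))-B_\omega(g)|\le2\,\mathrm{Lip}(v)\qquad\text{if }\mathrm{Lip}(v)\le1/2.\tag{7}$$

Suppose that $B_\omega$ and $B_{\omega'}$ are both positive at some point, with witnesses $\tau_1$ and $\tau_2$. Then $\tau=\tau_1^{-1}\circ\tau_2$ satisfies
$$\mathrm{Lip}(\tau-\mathrm{id})\le7\kappa,\qquad\|g_\omega\circ\tau-g_{\omega'}\|_p\le C\kappa.$$
By the entropy bound for Lipschitz functions [18], such maps have, modulo integer translations, a uniform $\sqrt\kappa/m$-net of size at most $\exp(C\kappa^{s/2}n+C\log(m/\kappa))$. Thus $g_{\omega'}$ is within $C\sqrt\kappa$ of $g_\omega\circ\tilde\tau$ for some $\tilde\tau$ in this net.

Fix $\kappa$ small. Then each $\tilde\tau$ accounts for at most one $\omega'$, and for large $n$ the net has at most $e^{n/16}$ elements. A greedy selection yields at least $e^{n/16}$ codewords for which the sets $\{B_\omega>0\}$ are disjoint.

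Let $\eta=cm^{-\beta}$, so that $\eta g_\omega\in K$. Summing over the selected codewords, put
$$F_\xi(f)=c'\eta^r\sum_\omega\xi_\omega B_\omega(f/\eta).$$
Then $|F_\xi(f)-F_\xi(g)|\le Cc'\eta^r\min\{1,\|f-g\|_p/\eta\}$, so $\|F_\xi\|_{C^r}\le1$ for small $c'$. By (7), a deformation changes $F_\xi(f)$ by at most $4c'\eta^r\mathrm{Lip}(v)$, and it causes no change unless $\|f\|_p\ge c\eta$. Hence $F_\xi\in\mathcal S$ for small $c'$.

So $\mathcal S$ shatters the selected functions $\eta g_\omega$ with margin $c'\kappa\eta^r$. Lemma 6 with $n\asymp\log M$ completes the proof. ∎

**Proof of Theorem 3.** We use Lindeberg's replacement method. Let $\Delta=\max_{j\le k}|\int f^j-\int g^j|$. Cut $\Omega$ into $n$ equal slabs. Let $R_ih$ be the affinely compressed copy of $h$ on slab $i$, extended by zero. Then $\|R_ih\|_p=n^{-1/p}\|h\|_p$, and $\sum_iR_ih$ has the same distribution as $h$. With $u_i=\sum_{l<i}R_lg+\sum_{l>i}R_lf$, we obtain
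$$F(f)-F(g)=\sum_{i=1}^n\big[F(u_i+R_if)-F(u_i+R_ig)\big].$$

Since $u_i$ vanishes on slab $i$, the functional $h\mapsto F(u_i+R_ih)-F(u_i)$ is $G_*$-invariant. So is its Taylor polynomial $P_i$ of degree $k$ at $0$. On the unit ball, $|P_i|\le Cn^{-1/p}$ and the Taylor remainder is at most $Cn^{-r'/p}$. Lemma 7 gives $|P_i(f)-P_i(g)|\le Cn^{-1/p}\Delta$. Therefore
$$|F(f)-F(g)|\le C\big(n^{1-1/p}\Delta+n^{1-r'/p}\big).$$
Recall that $r'>p$. Taking $n=\lceil\Delta^{-p/(r'-1)}\rceil$, or letting $n\to\infty$ if $\Delta=0$, proves (2).

By (2) and McShane's extension, $F(f)=\Phi(\int f,\dots,\int f^k)$ on $K$, where $\Phi$ is $\zeta$-Hölder on $\mathbb R^k$. Averages over $C\delta^{-s/\min(\beta,1)}$ cubes determine the moments within $\delta$. By Lemma 5, the powers of each average can be computed within $\delta$ using $C\delta^{-1}$ weights, and $\Phi$ within $\delta^\zeta$ using $C\delta^{-k}$ weights. The total error is $C\delta^\zeta$, which gives the stated $\gamma$. ∎

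**Proof of Theorem 4.** Theorem 1 excludes algebraic rates for $r\le1$. Let $r>1$ and $r'=\min\{r,2\}$. In this proof constants may also depend on $G$.

*Step 1. If $\|F\|_{C^r}\le1$, then $F$ is continuous on $B=\{\|f\|_\infty\le1\}$ for the weak topology of $L^2$.* We use Bernstein's probabilistic construction of polynomials. For $f\in B$, let $(x_i,\epsilon_i)$, $i\le m$, be independent with density $w_f(x,\epsilon)=(1+\epsilon f(x))/2$ on $\Omega\times\{\pm1\}$. Let $X_i=\epsilon_i1_Q/|Q|$, where $Q$ is the dyadic cube of generation $j$ containing $x_i$.

Then $\|X_i\|_1=1$, and $\mathbb EX_i=f_j$, the dyadic average of $f$ at generation $j$. Replace the $X_i$ by $f_j$ one at a time. The linear Taylor terms have mean zero, so
$$\Big|\mathbb EF\Big(\frac1m\sum_{i=1}^mX_i\Big)-F(f_j)\Big|\le Cm^{1-r'}.$$
The expectation equals $\int H_j\,w_f^{\otimes m}$ for a kernel $H_j$ that is independent of $f$ and bounded by $1$. Let $H$ be a weak $L^2$ limit of a subsequence of the $H_j$. Since $f_j\to f$ in $L^1$,
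$$\sup_{f\in B}\Big|F(f)-\int H\,w_f^{\otimes m}\Big|\le Cm^{1-r'}.$$
The integral is weakly continuous on $B$, as one sees by approximating $H$ in $L^2$ by finite sums of tensor products. Letting $m\to\infty$ proves the claim.

*Step 2. Sufficiency.* By the Jacobs–de Leeuw–Glicksberg theorem [20, Chapter 16], the orthogonal projection $\Pi$ onto $\mathcal H_G$ lies in the weak operator closure of the maps $f\mapsto f\circ\tau$, $\tau\in G$. Hence $\Pi B\subset B$. By Step 1, every invariant $F$ satisfies $F(f)=F(\Pi f)$ on $B$.

If $d=\dim\mathcal H_G$ is finite, then $\mathcal H_G=\Pi L^\infty$ consists of bounded functions. So on $K$ the functional $F$ is a Lipschitz function of $d$ continuous linear functionals. Lemma 5 gives $E_M(G)\le CM^{-1/d}$.

*Step 3. Necessity.* Suppose that $\dim\mathcal H_G=\infty$, and fix any $d$. Choose mutually orthogonal, nonzero, finite dimensional invariant subspaces, with orthonormal bases $(v_{j,l})_l$ for $j=1,\dots,d$. The function $b=\sum_{j,l}v_{j,l}^2$ is $G$-invariant. For large $R$, the bounded functions $\tilde v_{j,l}=v_{j,l}1_{\{b\le R\}}$ are still linearly independent, and they transform by the same orthogonal matrices. Hence
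$$A_j(f)=\sum_l\Big(\int f\tilde v_{j,l}\Big)^2$$
is a continuous invariant quadratic form on $L^1$.

By linear independence, there are smooth $g_1,\dots,g_d$ with $A_j(\sum_iy_ig_i)=y_j^2$. The sum $\sum_iy_ig_i$ lies in $K$ for all small $y$. Consider the functionals $\Psi(A_1,\dots,A_d)$, where $\Psi$ is a signed sum of smooth bumps on a grid of spacing $\delta$ in a small fixed cube of the positive orthant. Normalized in $C^r$, they shatter $c_d\delta^{-d}$ such inputs with margin $c_d\delta^r$. Lemma 6 gives $E_M(G)\ge c_dM^{-3r/d}$. Since $d$ is arbitrary, no algebraic rate holds. ∎

## 5 Discussion

We have determined the largest gain that a measure-preserving symmetry can bring to the approximation of functionals of smoothness $r\le p$. Two thresholds govern the answer. The smoothness $\beta=s$ of the inputs decides whether any group can improve the logarithmic rate. The smoothness $r=p$ of the functional decides whether any group can make the rate algebraic. Theorem 2 shows that an explanation of the efficiency of convolutional networks must use more than translation invariance and deformation stability.

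Several questions are not settled here. We do not claim that the exponent in Theorem 3 is optimal. For $\beta\le s$ and a general group, (1) gives only the extreme possible rates. It would also be interesting to extend Theorem 2 to $r>1$, and to find the analogue of Theorem 4 for $p>1$.

## 6 Appendix

The following lemmas are standard. We record the forms used above.

**Lemma 5.** *A $\lambda$-Hölder function on a cube in $\mathbb R^d$ can be approximated uniformly within $\epsilon\in(0,1)$ by a ReLU net with at most $C\epsilon^{-d/\lambda}$ weights and depth depending only on $d$. Here $C$ depends on $d$, $\lambda$, the cube and the Hölder norm. The minimum of $N$ numbers and their sorted list can be computed exactly with at most $CN^3$ weights.*

*Proof.* The first statement is the piecewise linear interpolation constructed in the proof of [7, Proposition 2]. For the second, use $u=\sigma(u)-\sigma(-u)$ and $\min(u,v)=u-\sigma(u-v)$, and perform at most $N^2$ comparisons, one per layer. ∎

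**Lemma 6.** *There is an absolute constant $C_0$ with the following property. Suppose that $\mathcal F$ shatters, with margin $\epsilon$, a set of $S$ functions of $K$ lying in an affine space of dimension at most $n$. If $S>C_0M^2(M+n)$, then $E_M(\mathcal F)\ge\epsilon$.*

*Proof.* In a net of size $M$, at most $M$ neurons have a nonzero outgoing weight. On the affine space, every linear functional is an affine function of $n$ coordinates. All these nets therefore embed in one architecture with $M$ hidden units, each connected to the $n$ inputs and to all earlier units. It has $O(M(M+n))$ parameters.

A ReLU architecture with $W$ parameters and $U$ units has VC dimension $O(WU)$ [21]. If $E_M(\mathcal F)<\epsilon$, this architecture realizes all sign patterns on the $S$ inputs, which forces $S\le C_0M^2(M+n)$. ∎

**Lemma 7** (see [14])**.** *Let $k\le p$, and let $P$ be a continuous $G_*$-invariant polynomial of degree at most $k$ on $L^p(\Omega)$. Then $P$ is a linear combination of the products $\prod_i\int f^{j_i}$ with $j_i\ge1$ and $\sum_ij_i\le k$. The coefficients are at most $C\sup_{\|f\|_p\le1}|P(f)|$ in absolute value.*

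*Proof.* On the step functions of a dyadic grid with at least $k$ cells, $P$ is a symmetric polynomial. By Newton's theorem on power sums, it has a unique expansion of the stated form. Uniqueness shows that the coefficients are the same on all finer grids. By density the expansion holds on $L^p$. The bound follows from the equivalence of norms on a finite dimensional space. ∎
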